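# Greedy BFGS Is Accelerated: Tight Condition-Number Dependence of Incremental Greedy Quasi-Newton Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Greedy quasi-Newton methods have explicit superlinear rates, but these take effect only once the Hessian approximation is accurate or the iterate is very close to the solution. For greedy BFGS, the known cost of reaching that stage is linear in the condition number $\kappa$. We show that the method needs only order $\sqrt\kappa$ passes to solve the problem, although it uses no momentum. This holds locally for the unmodified incremental greedy BFGS method, started from a multiple of the identity. For a synchronous version with a damped step, it holds from every starting point. A lower bound matches the exponent. We also show that greedy SR1, whose local rate is free of $\kappa$, has the same global exponent $1/2$. Replacing greedy selection by a cyclic sweep lowers the SR1 exponent to $1/3$, and no coordinate selection rule does better.

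## 1. Formulation and Context

We study the problem

$$\min_{x\in\mathbb R^p} f(x),\qquad f(x)=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$

where each $f_i$ is $\mu$-strongly convex and $L$-smooth, with a $C_L$-Lipschitz Hessian. Regularized empirical risk minimization is the standard example. Let $x^*$ be the minimizer and $f^*=f(x^*)$. Two numbers describe the difficulty of (1) from a starting point $x^0$:

$$\kappa=L/\mu,\qquad \theta=M\sqrt{f(x^0)-f^*}.$$

Here $M\ge C_L/\mu^{3/2}$ is the self-concordance constant given to the algorithm. Newton's method converges rapidly once $\theta$ is a small constant.

Incremental quasi-Newton methods visit one $f_i$ per step and still converge superlinearly [13]. Gao, Koppel and Ribeiro [2] gave an explicit rate for their incremental greedy BFGS method (IGS), which uses the basis vector selection of Rodomanov and Nesterov [14]. Their rate is $(1-1/(p\kappa))^{k(k+1)/2}$ after $k$ passes. It follows a waiting period of order $p\kappa$ passes, and it assumes accurate initial Hessian approximations. The batch analysis [14] allows the initial matrix $LI$, but it requires $\theta=O(1/\kappa)$ and guarantees only the rate of gradient descent during the wait. The bounds for the sharpened methods [8, 9] are also linear in $\kappa$.

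Later work removed $\kappa$ from the final rate by using the symmetric rank-one (SR1) update [10, 11]. These results again require a very good start, with $\theta=O(1/\kappa)$ in [10]. Global bounds for classical BFGS contain an initial phase proportional to $\kappa$ [7]. Other global results use extreme eigenvectors as update directions [16], or leave the Broyden family [6]. Thus the cost of greedy methods from a start that a user can supply has remained unclear. We know of no lower bound for them.

In this work we determine how that cost depends on $\kappa$. The table lists the number of passes needed to reach a fixed relative accuracy. It omits logarithms and factors depending on $p$ and $\theta$.

| Method | Starting points covered | Upper bound | Lower bound |
|---|---|---|---|
| IGS, unmodified | $\theta\lesssim n^{-1/2}\kappa^{-1/4}$ | $\kappa^{1/2}$ | $\kappa^{1/2}$ |
| Synchronous greedy BFGS | all | $\kappa^{1/2}$ | $\kappa^{1/2}$ |
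| Synchronous greedy SR1 | all | $\kappa^{1/2}$ | $\kappa^{1/2}$ |
| Synchronous cyclic SR1 | all | $\kappa^{1/3}$ | $\kappa^{1/3}$ |

Greedy DFP needs $\Omega(\kappa)$ iterations. Hence an analysis that treats the whole Broyden family at once, as [14] does, cannot detect the acceleration.

The mechanism is that after $k$ greedy updates the preconditioned problem has condition number of order $\kappa/k$. The contractions then multiply to $\exp(-k^2/\kappa)$. Two obstacles stand in the way. In an incremental method the step uses stale models whose matrices keep changing. For nonquadratic losses, every step also inflates the matrix and erases part of what was learned. We handle the first with an energy argument, and the second by bounding the length of the trajectory.

The log-determinant potential that we use goes back to [1], and its use for non-asymptotic rates to [15]. We also borrow the surrogate viewpoint of [12] and a determinant telescoping argument from online learning [5].

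## 2. Incremental and Synchronous Greedy Methods

Write $\|v\|_B=(v^\top Bv)^{1/2}$. Given $\hat B\succeq A\succ0$ and a direction $u$ scaled so that $u^\top Au=1$, put $\hat R=\hat B-A$ and $g=u^\top\hat Ru$. The three classical updates are

$$\mathrm{BFGS}=\hat B-\frac{\hat Buu^\top\hat B}{1+g}+Auu^\top A,\qquad \mathrm{SR1}=\hat B-\frac{\hat Ruu^\top\hat R}{g},$$

$$\mathrm{DFP}=A+(I-Auu^\top)\hat R(I-uu^\top A).$$

If $g=0$, SR1 returns $\hat B$. By [14, Lemmas 2.1 and 2.2],

$$A\preceq\mathrm{SR1}\preceq\mathrm{BFGS}\preceq\mathrm{DFP}.\tag{2}$$

**Basis vector selection:** A direction is *greedy* if it is a multiple of the basis vector $e_j$ that maximizes $\hat B_{jj}/A_{jj}$, as in [2, 14]. Our results also hold for the rule of [10, 11], which maximizes $\hat R_{jj}$. Ties go to the smallest index. The *cyclic* rule uses $e_1,\dots,e_p$ in turn.

**The incremental method:** IGS [2] stores a point $z_i$ and a matrix $B_i\succeq\nabla^2f_i(z_i)$ for each $i$. These define the model

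$$m_i(x)=f_i(z_i)+\nabla f_i(z_i)^\top(x-z_i)+\tfrac12\|x-z_i\|_{B_i}^2 .$$

We start from $z_i=x^0$ and $B_i=LI$. Step $t$ computes $x^{t+1}=\arg\min\frac1n\sum_im_i$ and visits component $i=1+(t\bmod n)$. It forms

$$\varepsilon=M\|x^{t+1}-z_i\|_{\nabla^2f_i(z_i)},\qquad \hat B=(1+\varepsilon)B_i .$$

It then sets $z_i=x^{t+1}$ and replaces $B_i$ by the greedy BFGS update of $\hat B$ with $A=\nabla^2f_i(x^{t+1})$.

**The synchronous method:** Algorithm 1 keeps one matrix and moves only between passes. It is the scheme of [14] with one change: the factor $1+\varepsilon$ is applied before the step rather than after it. The resulting step size has the form used for damped Newton in [4].

**Algorithm 1: Synchronous method**

> **Input:** $x_0=x^0$ and a matrix $B_0$ with $A_0\preceq B_0\preceq LI$, where $A_k=\nabla^2f(x_k)$.
>
> **For** $k=0,1,\dots$:
> 1. Set $d_k=-B_k^{-1}\nabla f(x_k)$, and let $\varepsilon_k\ge0$ solve $\varepsilon_k(1+\varepsilon_k)=M\|d_k\|_{A_k}$.
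> 2. Set $x_{k+1}=x_k+d_k/(1+\varepsilon_k)$ and $\hat B_k=(1+\varepsilon_k)B_k$.
> 3. Select a direction, and let $B_{k+1}$ be the BFGS or SR1 update of $\hat B_k$ with $A=A_{k+1}$.

**Implementation:** An iteration of Algorithm 1 needs a gradient, two Hessian-vector products and, for the greedy rule, the Hessian diagonal. These are accumulated one component at a time in at most three passes. Beyond the oracle calls, the cost is $O(p)$ per visit and $O(p^2)$ per iteration. The memory is $O(p^2)$.

## 3. Convergence Analysis

We use the same two conditions as [2].

**Assumption 1** *For all $i$ and $x$, $\mu I\preceq\nabla^2f_i(x)\preceq LI$.*

**Assumption 2** *For all $i$, $x$ and $y$, $\|\nabla^2f_i(x)-\nabla^2f_i(y)\|\le C_L\|x-y\|$.*

Let $\phi$ be $f$ or one of the $f_i$, and let $\varepsilon\ge M\sqrt\mu\,\|y-x\|$. If $X$ and $X'$ are Hessians of $\phi$ on the segment $[x,y]$, or averages of such Hessians, then

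$$\|X-X'\|\le\varepsilon\mu,\qquad X\preceq(1+\varepsilon)X'.\tag{3}$$

This applies to the corrections in both methods, so $\hat B\succeq A$ at every update. Throughout, $\Lambda=2+\ln\kappa$ and $F_0=f(x^0)-f^*$. The letters $c$ and $C$ denote positive absolute constants.

**Lemma 1** *Let $\mu I\preceq A\preceq LI$. Let $B_+$ be the BFGS or SR1 update of $\hat B\succeq A$, and put $\gamma=\ln\det\hat B-\ln\det B_+$.*

*(a) We have $\gamma\ge\ln(1+g)$ and $\operatorname{tr}(A^{-1}B_+)\le\operatorname{tr}(A^{-1}\hat B)$.*

*(b) If $u$ is greedy, then $\operatorname{tr}\hat R\le pLg$ and $\|B_+-A\|\le4pLg$.*

*(c) For $r\ne0$, put $\hat D=r^\top\hat B^{-1}r$, $D_+=r^\top B_+^{-1}r$ and $a_+=\|B_+^{-1}r\|_A^2/D_+$. Then $\ln(D_+/\hat D)\le a_+/2+4\gamma$.*

By (a) and (b), a greedy update either lowers the determinant appreciably or certifies a good preconditioner. This leads to our result for IGS.

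**Theorem 2** *Let $\nu=\min\{n,\ p\log_2(9p\kappa^2)\}$ and $k\ge\max\{\nu,2p\Lambda\}$. If $\theta^2\le1/(3000\,n\nu k)$, then IGS satisfies*

$$f(x^{kn+1})-f^*\le\exp\Big(-\frac{c\,k^2}{\nu p\,(k+p\kappa\Lambda)}\Big)F_0 .$$

Thus $O(p\sqrt{\nu\kappa\Lambda\ell}+\nu p\ell)$ passes reduce the gap by $e^{-\ell}$, for $\ell\ge1$. The initial matrices need not be accurate. For quadratic losses we may take $M=0$, and then every starting point qualifies.

For a global result we must control the sum of the corrections. Put

$$G=2p\Lambda+512p^2\theta^2,\qquad F_k=f(x_k)-f^*,\qquad \gamma_k=\ln\det\hat B_k-\ln\det B_{k+1}.$$

**Lemma 3** *For either update and any sequence of directions, Algorithm 1 satisfies*

$$\sum_{k\ge0}\gamma_k\le G,\qquad \sum_{k\ge0}\varepsilon_k\le\min\Big\{\frac G{2p},\ 12\,\theta\sqrt G\Big\}.$$

Since $\varepsilon_k=M\|x_{k+1}-x_k\|_{A_k}$, Lemma 3 bounds the length of the trajectory in the Hessian metric. The dependence on $\kappa$ is only logarithmic, even when the number of slow steps is polynomial in $\kappa$.

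**Theorem 4** *From any starting point, Algorithm 1 with greedy BFGS or greedy SR1 satisfies*

$$F_k\le\Big(1+\frac{k}{544\,p\kappa G}\Big)^{-k/2}F_0\qquad\text{for all }k\ge8G .$$

This one estimate is accelerated for moderate $k$ and superlinear for large $k$. The gap falls by $e^{-\ell}$ within $O(G+\sqrt{p\kappa G\ell}+\ell)$ iterations. For SR1, giving up greediness improves the dependence on $\kappa$.

**Theorem 5** *From any starting point, Algorithm 1 with cyclic SR1 satisfies*

$$F_k\le\exp\Big(-\frac{c\,k}{1+\theta+p^2\kappa G^2/k^2}\Big)F_0\qquad\text{for all }k\ge8pG .$$

The iteration count is now $O(pG+(p^2\kappa G^2\ell)^{1/3}+(1+\theta)\ell)$, and the Hessian diagonal is not needed. Our last result shows that these exponents of $\kappa$ are exact.

**Theorem 6** *Each statement below holds for some quadratic instance of Assumptions 1–2 with $f_1=\dots=f_n$, and some starting point.*

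*(a) Let $n\ge1$, $p\ge4$, $\kappa\ge C$ and $M=0$. For $k\le cp\kappa$, every iterate $x$ in the first $k$ passes of IGS satisfies*

$$f(x)-f^*\ge\exp\Big(-C\Big(\frac k\kappa+\frac{k^2}{p^2\kappa}\Big)\Big)F_0 .$$

*The same holds for the first $k$ iterates of Algorithm 1 with greedy BFGS and $B_0=LI$.*

*(b) Let $p=3$ and $C/\kappa\le\theta\le1$. For some admissible $B_0$, Algorithm 1 with greedy SR1 has $F_k\ge F_0/4$ for all $k\le\sqrt{\theta\kappa}/62$. The same holds with the unit steps of [10, 14].*

*(c) Let $p=2$ and $C/\kappa\le\theta\le\Lambda^{-1/2}$. For some admissible $B_0$, Algorithm 1 with SR1 and any sequence of coordinate directions has $F_k\ge F_0/4$ for all $k\le c(\theta\kappa)^{1/3}$.*

*(d) Let $p=2$, $\kappa\ge10$, $M=0$ and $B_0=LI$. With greedy DFP in step 3, Algorithm 1 has $F_k\ge F_0/4$ for all $k\le\kappa/20$.*

For quadratics with $\kappa\ge p^2$ and $1\le\ell\le\kappa$, part (a) and Theorem 4 show that greedy BFGS has worst-case complexity $p\sqrt{\kappa\ell}$, up to a factor $O(\sqrt\Lambda)$. Part (b) shows that the restriction $\theta=O(1/\kappa)$ is necessary for greedy SR1 to have a complexity free of $\kappa$ over all admissible initial matrices.

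Three limits should be noted. For IGS with $n>1$, our guarantee is local, and it exceeds the lower bound by a further factor $\sqrt\nu$. Parts (b) and (c) use initial matrices other than $LI$. Finally, Theorem 6 concerns these algorithms and is not an oracle lower bound: a method may stay at one point and read the whole Hessian in $p$ passes.

## Appendix A. Proof of Lemma 1

For (a) and (c), change coordinates so that $A=I$ and $\|u\|=1$.

**(a)** BFGS divides the determinant by $1+g$. It changes the trace by $1-\|\hat Bu\|^2/(1+g)\le0$. The SR1 case follows from (2).

**(b)** Either greedy rule gives $\hat R_{jj}\le Lg$ for every $j$, so $\operatorname{tr}\hat R\le pLg$. By (2) and $\|Au\|^2\le L$,

$$\|B_+-A\|\le\|\hat R^{1/2}(I-uu^\top A)\|^2\le\big(\sqrt{pLg}+\sqrt{Lg}\big)^2\le4pLg .$$

**(c)** For SR1, the eigenvalues of $\hat B^{-1}B_+$ are at most one and have product $e^{-\gamma}$. Hence

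$$e^{-\gamma}\hat B\preceq B_+\preceq\hat B,\tag{4}$$

and $D_+\le e^\gamma\hat D$.

For BFGS, scale $r$ so that $D_+=1$. Put $d=B_+^{-1}r$ and $\alpha=u^\top d$, so that $\alpha^2\le a_+\le1$. Write $d=d'+\beta u$ with $u^\top\hat Bd'=0$. The update formula gives $1=\|d\|_{B_+}^2=\|d'\|_{\hat B}^2+\alpha^2$. Also $\beta=\alpha+u^\top\hat Rd'$, so $|\beta|\le|\alpha|+\sqrt g$. Since $1=r^\top d\le\hat D^{1/2}\|d\|_{\hat B}$,

$$\frac{D_+}{\hat D}\le\|d\|_{\hat B}^2\le1-\alpha^2+(1+g)(|\alpha|+\sqrt g)^2\le(1+g)^2\Big(1+\frac{2|\alpha|\sqrt g}{1+g}\Big).$$

The logarithm of the right side is at most $2\gamma+\alpha^2/2+2g/(1+g)^2$, and $g/(1+g)\le\gamma$. ∎

## Appendix B. Proof of Theorem 2

Put $R_i=B_i-\nabla^2f_i(z_i)\succeq0$. If $\sqrt\mu\|x-z_i\|\le\rho$, Taylor's theorem gives

$$\Big|m_i(x)-f_i(x)-\tfrac12\|x-z_i\|_{R_i}^2\Big|\le\frac{M\rho^3}6,\qquad \|\nabla m_i(x)-\nabla f_i(x)-R_i(x-z_i)\|\le\frac{\sqrt\mu M\rho^2}2.\tag{5}$$

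Consider pass $j\in\{0,\dots,k-1\}$. Let $y_i=x^{jn+i}$ and $\Delta_i=y_{i+1}-y_i$. Let $B^{(i)}$ be the average stored matrix after $i$ visits of this pass. Define

$$\rho_j=\sum_{i=1}^n\|\Delta_i\|_{B^{(i)}},\qquad \rho_{-1}=\sqrt L\,\|x^1-x^0\|,\qquad \bar\rho_j=\rho_{j-1}+\rho_j .$$

Let $\delta_i=y_i-z_i$ be the displacement of component $i$ at its visit, and let $\varepsilon_{i,j}$ be its correction. The vector $\delta_i$ is the sum of the steps taken since the previous visit. During those steps, the average matrix dominates both $\mu I$ and $\nabla^2f_i(z_i)/n$. Hence

$$\sqrt\mu\|\delta_i\|\le\bar\rho_j,\qquad \varepsilon_{i,j}\le\sqrt n\,M\bar\rho_j.\tag{6}$$

Steps 1 and 2 hold for arbitrary update directions. They assume

$$M\rho_j\le\frac1{16\nu}\quad(-1\le j<k),\qquad \sum_{j<k}\varepsilon_{i,j}\le1\quad(1\le i\le n),\tag{7}$$

which Step 3 verifies.

**Step 1: movement costs energy.** Let $\tau_i=\operatorname{tr}(\nabla^2f_i(z_i)^{-1}B_i)$. By (3) and Lemma 1(a), a visit multiplies $\tau_i$ by at most $(1+\varepsilon_{i,j})^2$. So $\tau_i$ grows by at most a factor $e^2$ over any interval. In particular, $R_i\preceq e^2p\kappa LI$.

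In this step, $R_i$ denotes the matrix before the visit. Let $v_j$ be the minimum of the average model at the start of pass $j$, minus $f^*$. Visit $i$ changes the value of that model at $y_i$ by $-(m_i-f_i)(y_i)/n$. Minimizing again lowers it by a further $\frac12\|\Delta_i\|^2_{B^{(i)}}$. With

$$P_i=\tfrac1n\|\delta_i\|_{R_i}^2+\|\Delta_i\|_{B^{(i)}}^2,$$

estimate (5) gives

$$v_j-v_{j+1}\ge\tfrac12\sum_iP_i-M\bar\rho_j^3/6.\tag{8}$$

Put $S_i=\mu I+\frac1n\sum_{l>i}R_l$, so that $S_i\preceq B^{(i)}$. Let $\omega_i=\frac1n\|S_i^{-1/2}R_iS_i^{-1/2}\|$. Then $1+\omega_i\le\det S_{i-1}/\det S_i$, and these ratios have product at most $(9p\kappa^2)^p$. Since $\min\{1,\omega\}\le\log_2(1+\omega)$, we obtain $\sum_i\min\{1,\omega_i\}\le\nu$.

The step satisfies $B^{(i)}\Delta_i=(\nabla m_i-\nabla f_i)(y_i)/n$. Using (5) when $\omega_i\le1$, and the definition of $P_i$ otherwise,

$$\|\Delta_i\|_{B^{(i)}}\le\sqrt{\min\{1,\omega_i\}P_i}+\frac{M\bar\rho_j^2}{2n}.$$

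By Cauchy–Schwarz, $\rho_j^2\le2\nu\sum_iP_i+M^2\bar\rho_j^4/2$. Substituting into (8) and using (7),

$$v_j-v_{j+1}\ge\frac{\rho_j^2}{4\nu}-\frac{M^2\bar\rho_j^4}{8\nu}-\frac{M\bar\rho_j^3}6\ge\frac{\rho_j^2}{4\nu}-\frac{\rho_{j-1}^2+\rho_j^2}{16\nu}.$$

Therefore $V_j=v_j+\rho_{j-1}^2/(16\nu)$ satisfies

$$V_j-V_{j+1}\ge\rho_j^2/(8\nu).\tag{9}$$

**Step 2: the energy controls the gap.** Let $x=y_{n+1}$, and let $R_i^+$ be the matrices at the end of the pass. We have $x-y_i=\sum_{l\ge i}\Delta_l$ and $\frac1n\sum_{i\le l}R_i^+\preceq B^{(l)}$. Minkowski's inequality gives

$$\frac1n\sum_i\|x-y_i\|^2_{R_i^+}\le\rho_j^2,\qquad \sqrt\mu\|x-y_i\|\le\rho_j.\tag{10}$$

With (5) and (7), this implies

$$f(x)-f^*\le V_{j+1}\le f(x)-f^*+\rho_j^2.\tag{11}$$

**Step 3: verification of (7).** We have $v_0=F_0-\rho_{-1}^2/2$ and $\rho_{-1}^2\le2F_0$, so $V_0\le F_0$. By (9) and (11), $\sum_{j=-1}^{k-1}\rho_j^2\le10\nu F_0$. Using (6), the bound on $\theta$, and $\nu\le\min\{n,k\}$,

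$$M\rho_j\le\theta\sqrt{10\nu}<\frac1{16\nu},\qquad \sum_{j<k}\varepsilon_{i,j}\le2\theta\sqrt{20n\nu k}<1 .$$

Thus (7) implies its own strict version.

Now freeze the coordinates selected in the actual run, and start instead from $x^*+s(x^0-x^*)$ with $0\le s\le1$. The initial gap is at most $F_0$, and the first $k$ passes depend continuously on $s$. At $s=0$ nothing moves. The set of $s$ satisfying (7) is therefore nonempty, closed and open in $[0,1]$, so it contains $s=1$.

**Step 4: the rate.** For each $i$, the quantity $\ln\det(\nabla^2f_i(z_i)^{-1}B_i)$ is nonnegative and starts at no more than $p\ln\kappa$. By (3), the corrections and the changes of the Hessian add at most $2p$ in total. So the decrements $\gamma$ of component $i$ sum to at most $p\Lambda$.

By Lemma 1(a), one of its first $\lceil k/2\rceil$ visits has $g\le4p\Lambda/k$. By Lemma 1(a,b), $\tau_i\le p+p\kappa g$ after that visit. From then on,

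$$\tau_i\le K:=e^2\big(p+4p^2\kappa\Lambda/k\big).$$

Consequently, at least $k/2$ passes end with $R_i^+\preceq K\nabla^2f_i(y_i)$ for every $i$. Consider such a pass, and put $\bar A=\frac1n\sum_i\nabla^2f_i(y_i)$. The average model has zero gradient at $x=y_{n+1}$. So (5), (10) and Cauchy–Schwarz give

$$\|\nabla f(x)\|_{\bar A^{-1}}\le\sqrt K\rho_j+M\rho_j^2/2\le2\sqrt K\rho_j .$$

Every $w\in[x,x^*]$ has $M\sqrt\mu\|w-y_i\|\le M\rho_j+\sqrt2\theta\le1$. By (3), $\nabla^2f(w)\succeq\bar A/2$, and hence $f(x)-f^*\le\|\nabla f(x)\|^2_{\bar A^{-1}}\le4K\rho_j^2$. Now (11) and (9) give

$$V_{j+1}\le5K\rho_j^2\le40\nu K(V_j-V_{j+1}).$$

The other passes do not increase $V$. Thus $f(x^{kn+1})-f^*\le(1+1/(40\nu K))^{-k/2}F_0$, which implies the claim. ∎

## Appendix C. Proofs of the Global Results

### Proof of Lemma 3

While $F_k>0$, define

$$D_k=\|d_k\|_{B_k}^2,\qquad a_k=\|d_k\|_{A_k}^2/D_k\le1 .$$

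If $F_k=0$, all later corrections vanish. Let $\psi_k=\ln\det(A_k^{-1}B_k)\ge0$. Fix a horizon $N$, and put $S=\sum_{k<N}\varepsilon_k$ and $W=p\Lambda+2pS$. By (3), $\psi_{k+1}\le\psi_k+2p\varepsilon_k-\gamma_k$. Hence

$$\psi_k+\sum_{j<k}\gamma_j\le W\qquad(k\le N).\tag{12}$$

The step is $\delta=-\hat B_k^{-1}\nabla f(x_k)$. By (3), $\hat B_k$ dominates the Hessian along it. Therefore

$$F_k-F_{k+1}\ge\frac{D_k}{2(1+\varepsilon_k)},\qquad \varepsilon_k^2=\frac{M^2a_kD_k}{(1+\varepsilon_k)^2}\le2M^2a_k(F_k-F_{k+1}).\tag{13}$$

We next show that the $a_k$ have small sums. Let $J$ be the average Hessian along the step. Then $\nabla f(x_{k+1})=(J-\hat B_k)\delta$ and $A_k/(1+\varepsilon_k)\preceq J\preceq\hat B_k$. So

$$\|\nabla f(x_{k+1})\|^2_{\hat B_k^{-1}}\le\delta^\top(\hat B_k-J)\delta\le\frac{D_k}{1+\varepsilon_k}\Big(1-\frac{a_k}{(1+\varepsilon_k)^2}\Big).\tag{14}$$

Since $a_k(1+\varepsilon_k)^{-2}\ge a_k-2\ln(1+\varepsilon_k)$, the right side is at most $D_ke^{\varepsilon_k-a_k}$. Lemma 1(c) now gives

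$$\ln(D_{k+1}/D_k)\le-a_k+\tfrac12a_{k+1}+\varepsilon_k+4\gamma_k.\tag{15}$$

Also, $\mu I\preceq B_k\preceq e^{\psi_k}LI$ implies $2e^{-\psi_k}F_k/\kappa\le D_k\le2\kappa F_k$.

For $j\ge0$, consider the indices $k<N$ with $4^{-j-1}F_0<F_k\le4^{-j}F_0$. If there are any, they form an interval $[s,t]$, and $\ln(D_s/D_t)\le\ln(4\kappa^2)+\psi_t\le3W$. Summing (15) from $s$ to $t-1$ and using (12),

$$\tfrac12\sum_{k=s}^ta_k\le1+3W+S+4W\le8W .$$

By (13) and Cauchy–Schwarz, $\sum_{k=s}^t\varepsilon_k\le2^{-j}\theta\sqrt{32W}$. Summing over $j$ gives $S\le\theta\sqrt{128W}$. Thus

$$W\le p\Lambda+2p\theta\sqrt{128W}\le p\Lambda+W/2+256p^2\theta^2,$$

so $W\le G$. This holds for every $N$, and all the claims follow. ∎

### A progress estimate

Put $\theta_k=M\sqrt{F_k}\le\theta$. Suppose that $B_k\preceq\alpha A_k+K\mu I$, and set $Z=\alpha(1+\sqrt2\theta_k)+K$. Since $\sqrt\mu\|x_k-x^*\|\le\sqrt{2F_k}$, (3) gives $\nabla^2f\succeq B_k/Z$ on $[x_k,x^*]$. Hence $F_k\le ZD_k/2$, and (13) yields

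$$F_{k+1}\le\Big(1-\frac1{(1+\varepsilon_k)Z}\Big)F_k.\tag{16}$$

### Proof of Theorem 4

Let $\eta=8G/k\le1$ and $Y=17p\kappa\eta$. Call $j\in\{1,\dots,k-1\}$ *good* if $\varepsilon_j+\gamma_{j-1}\le\eta$. By Lemma 3, at most $3k/16$ indices are not good. Since $k\ge32$, at least $3k/4$ are good.

At a good index, the preceding update had $g\le e^\eta-1\le2\eta$. By Lemma 1(b), we may apply (16) with $\alpha=1$ and $K=8p\kappa\eta$. Then

$$(1+\varepsilon_j)Z\le1+Y+3\theta_j .$$

If $j$ is good and $\theta_j>Y$, then (16) gives

$$\theta_j^2-\theta_{j+1}^2\ge\frac{\theta_j^2}{1+4\theta_j},\qquad \theta_j-\theta_{j+1}\ge\frac{\theta_j}{2(1+4\theta_j)} .$$

So the nonincreasing quantity $2\theta_j+4\theta_j^2$ drops by at least $\theta_j>Y$. It starts below $G$, so there are at most $G/Y\le k/4$ such indices.

At least $k/2$ good indices remain. Each multiplies the gap by at most $1-1/(1+4Y)=(1+1/(4Y))^{-1}$, and $4Y=544p\kappa G/k$. ∎

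### Proof of Theorem 5

Let $s=4G/k$ and $\bar\gamma=8pG/k$, so that $s\le\bar\gamma\le1$. Call $t\in\{p,\dots,k-1\}$ *good* if

$$\varepsilon_t\le1,\qquad\sum_{j=t-p}^{t-1}\varepsilon_j\le s,\qquad\sum_{j=t-p}^{t-1}\gamma_j\le\bar\gamma .$$

By Lemma 3, these conditions fail for at most $k/16$, $k/8$ and $k/8$ indices, respectively. Since $p\le k/32$, at least $k/2$ indices are good. Fix a good $t$.

The error $R_j=B_j-A_j$ evolves as

$$R_{j+1}=R_j+N_j-T_j,\qquad N_j=\varepsilon_jB_j+A_j-A_{j+1},\qquad T_j=\hat B_j-B_{j+1}.$$

By (3), $0\preceq N_j\preceq2\varepsilon_jB_j$. By (4), $0\preceq T_j\preceq\gamma_j\hat B_j$. Also by (4), $B_j\preceq\hat B_j\preceq3B_t$ for $t-p\le j<t$.

Each coordinate $l$ was selected at some iteration $j_0\in[t-p,t-1]$, and that update made $R_{j_0+1}e_l=0$. Let $\bar N$ and $\bar T$ be the sums of $N_j$ and $T_j$ over $j_0<j<t$. Then

$$R_te_l=(\bar N-\bar T)e_l,\qquad \bar N\preceq6sB_t,\qquad \bar T\preceq3\bar\gamma B_t .$$

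We have $(B_{j_0+1})_{ll}\le L$. Only the corrections can increase this entry, so $(B_j)_{ll}\le3L$ for $j_0<j<t$. Hence $\bar N_{ll}\le6sL$. Since $(R_t)_{ll}\ge0$, also $\bar T_{ll}\le6sL$. For any vector $w$, Cauchy–Schwarz gives

$$|w^\top R_te_l|\le\big(\sqrt{6s}+\sqrt{3\bar\gamma}\big)\sqrt{6sL}\,\|w\|_{B_t}.$$

Squaring and summing over $l$ shows that $R_t^2\preceq bB_t$, where

$$b=105\,pLs\bar\gamma=3360\,p^2LG^2/k^2 .$$

Then $2bR_t\preceq R_t^2+b^2I\preceq bA_t+bR_t+b^2I$, which gives $B_t\preceq2A_t+bI$. Applying (16) with $\alpha=2$ and $K=b/\mu$ at each good index proves the claim. ∎

## Appendix D. Proof of Theorem 6

In every part, $f_i(x)=\frac12x^\top Ax$.

### Part (a)

Take $L=1$. For $q\ge2$, let $Q_q=I-(1-1/\kappa)\mathbf 1\mathbf 1^\top/q$, a $q\times q$ matrix with eigenvalues $1$ and $1/\kappa$. Its diagonal entries equal some $\alpha\in[1/2,1]$. Its off-diagonal entries equal $-b\alpha$, where $0<b\le1/(q-1)$. For $q=2$, $b=(\kappa-1)/(\kappa+1)$.

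Let $A$ be block diagonal, with $m=\lfloor p/4\rfloor$ small blocks $Q_2$ and one large block $Q_{p-2m}$. The small blocks will absorb most of the greedy updates. Since $M=0$, all components pass through the same block diagonal matrices $B_0=I,B_1,B_2,\dots$

**One block.** BFGS acts on the inverse error by projection [3]. With $u^\top Au=1$,

$$A^{-1}-B_+^{-1}=(I-uu^\top A)(A^{-1}-B^{-1})(I-Auu^\top).$$

So within a block of size $q$ we always have $A^{-1}-B^{-1}=\zeta\zeta^\top$, starting from $\zeta=\sqrt{(\kappa-1)/q}\,\mathbf 1$. Put $s=A\zeta$ and $h=1-\zeta^\top A\zeta$. By the Sherman–Morrison formula,

$$B-A=ss^\top/h .$$

Initially $h=1/\kappa$, and all entries of $s$ equal a number $s_0$ with $1/(2\kappa q)\le s_0^2\le1/(\kappa q)$. An update along $e_j$ adds $s_j^2/\alpha$ to $h$, adds $bs_j$ to every other entry of $s$, and resets $s_j$ to zero.

Within the block, the greedy rule selects a largest entry of $s$, so it visits the coordinates in rotation. The first $q$ selected values are $s_0(1+b)^t$ for $0\le t<q$. Each later value is $b$ times the sum of the preceding $q-1$. All of them are therefore at most $es_0$. Thus $s_j^2\le8/(\kappa q)$ always, and an update raises $h$ by at most $16/(\kappa q)$.

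**Competition between blocks.** After $t\le\kappa$ updates, a small block has $\max_js_j\ge s_0b^t\ge s_0/9$ and $h\le(1+8t)/\kappa$. So it has a diagonal entry of $B-A$ of size at least $c/(1+t)$.

During the first $k\le m\kappa$ updates, some small block receives at most $k/m$ of them. Hence every selected coordinate has $(B-A)_{jj}\ge c/(1+k/m)$. The large block can thus be selected only while its $h$ is at most $C(1+k/m)/(\kappa p)$. Writing $h_k$ for the value in the large block after $k$ updates in total,

$$h_k\le C(1+k/p^2)/\kappa.\tag{17}$$

For $\kappa\ge C$ and $k\le cp\kappa$, this is at most $1/6$.

**The iterates.** Start at the initial vector $\zeta$ of the large block. All iterates stay in that block. Use coordinates there in which $A=I$. Let $y$ and $y'$ be the unit vectors along $\zeta$ after $j$ and $j+1$ updates in total, and write $h=h_j$ and $h'=h_{j+1}$. Then

$$B_j=I+Kyy^\top,\qquad B_{j+1}=I+K'y'y'^\top,\qquad K=\frac{1-h}h,\quad K'=\frac{1-h'}{h'} .$$

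The new $\zeta$ is an orthogonal projection of the old one, so $y^\top y'=\sqrt{(1-h')/(1-h)}$. It follows that $y'^\top B_j^{-1}y'=y'^\top B_{j+1}^{-1}y'=h'$. Every convex combination $\bar B$ of $B_j$ and $B_{j+1}$ therefore satisfies

$$y'^\top\bar B^{-1}y'\le h',\qquad y'^\top\bar B^{-1}y=\frac{y^\top y'}{\det\bar B}>0.\tag{18}$$

The first relation uses convexity of the inverse. The second is a computation in the span of $y$ and $y'$.

Suppose that $y^\top z_l\ge\lambda>0$ for all $l$ at the start of the pass. The point assigned to component $i$ is

$$z_i'=\frac1n\bar B^{-1}\Big(\sum_{l<i}K'(y'^\top z_l')\,y'+\sum_{l\ge i}K(y^\top z_l)\,y\Big),$$

where $\bar B$ is the current average matrix. By (18), $y'^\top z_i'$ is a nonnegative combination of the numbers $y'^\top z_l'$ and $y^\top z_l$. Each number of the first kind has coefficient at most $K'h'/n\le1/n$.

If every stored point were $\lambda y'$, we would have $y'^\top z_i'=\lambda(1-y'^\top\bar B^{-1}y')\ge\lambda(1-h')$. Comparing with this case, the deficits $\chi_i=\max\{0,\,1-y'^\top z_i'/\lambda\}$ satisfy

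$$\chi_i\le h'+\frac1n\sum_{l<i}\chi_l .$$

Hence $\chi_i\le3h'$, and the next pass starts with $\lambda(1-3h')$ in place of $\lambda$.

Initially $\lambda=\|x^0\|_A$. So the gap during the first $k$ passes is at least $F_0\prod_{j=1}^k(1-3h_j)^2$, and (17) gives the claim. Algorithm 1 with $M=0$ is the case $n=1$.

### Part (b)

Let $\beta=6/\kappa$, let $u_1,u_2,w$ be orthonormal, and put

$$u_3=\sqrt{(1-\beta)/2}\,(u_1+u_2)+\sqrt\beta\,w .$$

Let $U=[u_1\ u_2\ u_3]$ and $A=U^\top U$. This matrix has unit diagonal and eigenvalues $1$ and $1\pm\sqrt{1-\beta}$. So we may take $\mu=\beta/2$ and $L=3$. In the coordinates $\xi=Ux$, the Hessian is $I$ and the basis vector $e_j$ becomes $u_j$.

Let $Z=\sqrt{\theta\kappa}/31\ge2$ and $\sigma=\theta/(15Z)$. In the basis $(u_1,u_2,w)$, start from

$$B_0=\operatorname{diag}(1+\sigma,\,1,\,Z),\qquad \xi_0=\lambda_0w,\qquad M\lambda_0=\sqrt2\theta .$$

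In the original coordinates, $\|B_0\|\le2(1+\sigma)+\beta Z\le3$, so $B_0$ is admissible.

We claim that for $k\le Z/2$ we have $\xi_k=\lambda_kw$ and $B_k=\operatorname{diag}(b_1,b_2,b_3)$, where

$$\min\{b_1,b_2\}=1,\qquad |b_1-b_2|\ge\sigma,\qquad b_3=Z\prod_{j<k}(1+\varepsilon_j).$$

Assume this through iteration $k$. Then $\lambda_k\ge(1-1/Z)^k\lambda_0\ge\lambda_0/2$. The iterates move monotonically along $w$, so $\sum_{j\le k}\varepsilon_j\le M\lambda_0\le\sqrt2$. Hence the corrected entry satisfies $\hat b_3\le5Z$. For both the damped and the unit step, $\varepsilon_k\ge M\lambda_k/(2b_3)\ge\sigma$.

The three greedy scores are

$$\hat b_1,\qquad\hat b_2,\qquad(1-\beta)\frac{\hat b_1+\hat b_2}2+\beta\hat b_3 .$$

Since $5\beta Z<\sigma/2$, the third is strictly below the larger of the first two. The update resets that larger entry to $1$. The other entry equals $1+\varepsilon_k\ge1+\sigma$. This proves the claim, and $F_k/F_0=\lambda_k^2/\lambda_0^2\ge1/4$.

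### Part (c)

Let $A$ be the Gram matrix of unit vectors $u_1,u_2$ with $(u_1^\top u_2)^2=1-\beta$, where $\beta=6/\kappa$. Use $\mu$, $L$ and the coordinates $\xi$ as in part (b). Take a unit vector $y_0\perp u_1$, a starting point parallel to $y_0$, and

$$B_0=I+K_0y_0y_0^\top,\qquad K_0=\sqrt{\theta\kappa}.$$

This is admissible because $\beta K_0\le1$. Since $\theta^2\Lambda\le1$, Lemma 3 gives $\sum_k\varepsilon_k\le C$.

After each update, $B_k=I+K_ky_ky_k^\top$, where $y_k$ is a unit vector orthogonal to the last direction. By (4), $K_k\le CK_0$. The next direction $u$ has $(u^\top y_k)^2\le\beta$, and $\hat R=\varepsilon_kI+(1+\varepsilon_k)K_ky_ky_k^\top$. The Schur complement formula gives

$$\frac1{K_{k+1}}=\frac{u^\top\hat Ru}{\det\hat R}\le\frac1{K_k}+\frac\beta{\varepsilon_k}.$$

While $F_k\ge F_0/4$ and $K_k\ge1$, we have $\varepsilon_k(1+\varepsilon_k)\ge M\|\xi_k\|/(1+K_k)$, so $\varepsilon_k\ge c\theta/K_k$. Substituting and squaring gives $K_{k+1}^{-2}\le K_k^{-2}+CK_0^{-2}$. Hence $K_k\ge cK_0/\sqrt{k+1}$.

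By (14) and (4), $D_{k+1}\le e^{\gamma_k}D_k$. Telescoping the determinants and using $D_0=2F_0/(1+K_0)$,

$$D_k\le CD_0\frac{1+K_0}{1+K_k}\le\frac{CF_0\sqrt{k+1}}{K_0}.$$

By convexity, $F_k-F_{k+1}\le D_k$. Therefore $F_0-F_k\le CF_0k^{3/2}/K_0$. By induction, the conditions $F_k\ge F_0/4$ and $K_k\ge1$ persist for $k\le cK_0^{2/3}=c(\theta\kappa)^{1/3}$.

### Part (d)

Take $A=Q_2$ and use coordinates in which the Hessian is $I$. Then $B_k=I+v_kv_k^\top$, and DFP replaces $v_k$ by $(I-uu^\top)v_k$. This is the recursion obeyed by $\zeta$ in part (a), with the same greedy choices and $v_0=\sqrt\kappa\,\zeta$. Hence $\|v_k\|^2\ge\kappa-1-8k\ge\kappa/2$ for $k\le\kappa/20$.

Start parallel to $v_0$. The iteration is $\xi_{k+1}=v_kv_k^\top\xi_k/(1+\|v_k\|^2)$. The cosines between successive vectors $v_j$ telescope, which gives

$$\frac{\|\xi_k\|}{\|\xi_0\|}=\frac{\|v_{k-1}\|}{\|v_0\|}\prod_{j<k}\frac{\|v_j\|^2}{1+\|v_j\|^2}\ge\frac1{\sqrt2}\Big(1-\frac{2k}\kappa\Big)\ge\frac12 .$$

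Thus $F_k\ge F_0/4$. ∎
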